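\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,geometry,amsmath,amsfonts,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\def\CC{\mathbb C}
\def\RR{\mathbb R}
\def\FF{\mathbb F}
\def\MM{\mathbb M}
\def\HH{\mathcal H}
\def\UU{\mathcal U}
\def\XX{\mathcal X}
\def\ii{\mathbf i}
\def\eps{\varepsilon}
\def\ip#1{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A note on the two classes of ergodicity coefficients,\\ and a reflexive extensible space that is not Hilbertian}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A vector norm defines two ergodicity coefficients of a matrix: the norm $\phi_{\|\,\|}$ of a restriction to a subspace, and the least norm $\delta_{\|\,\|}$ of a corresponding deflation. One always has $\phi_{\|\,\|}\le\delta_{\|\,\|}$, with equality for the Euclidean and the maximum norm. We show that the two coefficients can be uniformly comparable for norms that are far from both. For every $\eps>0$ we construct an absolute norm on the finitely supported sequences such that $\delta_{\|\,\|}\le(2+\eps)\phi_{\|\,\|}$ for matrices of every size and deflations of every rank, while the Banach--Mazur distances of its $n$-dimensional coordinate sections from $\ell_2^n$ and from $\ell_\infty^n$ tend to infinity. Its completion is a separable reflexive Banach space, not isomorphic to a Hilbert space, in which every bounded operator from a subspace into the space extends to the whole space. This answers the question whether there are separable infinite-dimensional extensible spaces other than $c_0$ and $\ell_2$.
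\end{abstract}

\section{Introduction}
Ergodicity coefficients are scalar functions of a matrix which control the convergence of matrix products and bound the non-dominant eigenvalues. Following Seneta, Tudisco \cite{T} sorts them into two classes. A coefficient of the first class removes the dominant eigenvalues by restricting the matrix to a subspace. A coefficient of the second class removes them by subtracting a matrix of low rank. Given a vector norm, an $n\times n$ matrix $A$ and an $n\times t$ matrix $W$, the two procedures lead to
\begin{equation}\label{eq:two}
\phi_{\|\,\|}(W,A)=\max_{\substack{\|x\|\le1\\ W^*x=0}}\|A^*x\|\,,\qquad
\delta_{\|\,\|}(W,A)=\min_{X}\|A^*-X^*W^*\|\,.
\end{equation}
The first is the coefficient of Ipsen and Selee \cite{IS}, and the second is the best bound that a deflation $A-WX$ gives in the same norm. If $W$ spans the Jordan space of the $s$ distinct eigenvalues of largest modulus, then the next eigenvalue satisfies
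$$|\lambda_{s+1}|\le\phi_{\|\,\|}(W,A)\le\delta_{\|\,\|}(W,A)\,,$$
and the second inequality holds for every $W$ \cite[Thm.\ 2.1]{T}. For H\"older norms and deflations of rank one, the two coefficients are compared in \cite{DSBV}. Here we ask which norms make the two classes equivalent, in the sense that
\begin{equation}\label{eq:equiv}
\delta_{\|\,\|}(W,A)\le C\,\phi_{\|\,\|}(W,A)\qquad\text{for all $A$ and $W$,}
\end{equation}
with $C$ independent of $n$ and $t$. The Euclidean norm and the maximum norm do so with $C=1$, for unrelated reasons. It is natural to ask whether these two reasons are the only ones.

The same question has been studied in Banach space theory. Moreno and Plichko \cite{MP} call a space $\XX$ \emph{extensible} if every bounded operator from a subspace of $\XX$ into $\XX$ extends to a bounded operator on $\XX$. They call it \emph{uniformly finitely extensible} if operators from finite-dimensional subspaces extend with a uniformly bounded increase of the norm, which is the counterpart of \eqref{eq:equiv}. The space $\ell_2$ is extensible, and so is $c_0$ \cite{LR}. Castillo and Plichko \cite{CP} proved that a uniformly finitely extensible space is either an $\mathcal L_\infty$-space or near-Hilbert, that is, of type $p$ for all $p<2$ and of cotype $q$ for all $q>2$. In particular \eqref{eq:equiv} fails for the $p$-norms with $p\ne2,\infty$. Further restrictions were found by Castillo, Ferenczi and Moreno \cite{CFM}. These papers leave open whether the second alternative contains any non-Hilbertian space, and whether $c_0$ and $\ell_2$ are, up to isomorphism, the only separable infinite-dimensional extensible spaces. To our knowledge both questions have remained open. The usual ways to extend operators give no new example: projections onto all subspaces exist only in Hilbertian spaces \cite{LT}, and Maurey's theorem \cite{Ma} would need both type $2$ and cotype $2$.

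We answer both questions. For every $\eps>0$, Theorem \ref{thm:main} gives absolute norms that satisfy \eqref{eq:equiv} with $C=2+\eps$ and whose distances from the Euclidean and the maximum norm tend to infinity with $n$. Theorem \ref{thm:banach} gives a continuum of pairwise non-isomorphic separable reflexive extensible spaces. Both results hold over $\RR$ and over $\CC$.

In Section \ref{sec:euclid} we show that one deflation can be optimal, within a factor $2$, for a whole family of Euclidean norms with nested weights. In Section \ref{sec:tree} we define our norms as iterated $p$-norms along a tree whose branching grows very fast. Such constructions go back to Tsirelson, and to Johnson \cite{J} in the nearly Hilbertian case (see also \cite{JS}). We split an arbitrary deflation problem for such a norm into almost independent problems, one for each leaf, and we prove that each of them is of the kind solved in Section \ref{sec:euclid}. The main theorems follow in Section \ref{sec:main}.

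\subsubsection*{Notation}
The field $\FF$ is $\RR$ or $\CC$. The symbol $|\,\cdot\,|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix. Inner products are linear in the first argument, and $\|\,\|^*$ is the dual of the norm $\|\,\|$. A norm is \emph{absolute} if it depends only on the moduli of the entries. We write $d(E,F)$ for the Banach--Mazur distance and $E\oplus_2F$ for the direct sum with norm $(\|x\|^2+\|y\|^2)^{1/2}$. The pointwise maximum of two functions is $a\vee b$.

\section{Simultaneous deflations for Euclidean norms}\label{sec:euclid}

\begin{definition}
For a finite-dimensional normed space $E$, let $e(E)$ be the least $C\ge1$ such that every linear map $T$ from a subspace of $E$ into $E$ has an extension to $E$ of norm at most $C\|T\|$. Let
$$e_\infty(E)=\sup_{h\ge0}e(E\oplus_2\ell_2^h)\,.$$
\end{definition}

We first collect some standard facts.

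\begin{proposition}\label{prop:basic}
Let $E=(\FF^n,\|\,\|)$.
\begin{enumerate}
\item $e(E)$ is the best constant in \eqref{eq:equiv}.
\item $e(\ell_2^n)=e(\ell_\infty^n)=1$, and $e_\infty(E)\le d(E,\ell_2^n)$.
\item If $F$ is the range of a projection of norm one on $E$, then $e(F)\le e(E)$.
\end{enumerate}
\end{proposition}
\begin{proof}
The matrices that vanish on $\ker W^*$ are those of the form $X^*W^*$. So the matrices $A^*-X^*W^*$ are exactly the extensions of the restriction of $A^*$ to $\ker W^*$, which proves the first point. For the second, compose $T$ with an orthogonal projection in the Euclidean case, and apply the Hahn--Banach theorem to each row for the maximum norm. For the third, extend to $E$ and compose with the projection.
\end{proof}

An orthogonal projection serves only one Euclidean norm. To treat several at once we use the tangential Nevanlinna--Pick theorem, or Leech's theorem \cite{L,AM}, in the following form. Let $(\zeta_j,u_j,v_j)$ be any family, with $\zeta_j$ in the upper half-plane, not necessarily distinct, and $u_j,v_j\in\CC^n$. Suppose that the matrix with entries
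$$\frac{\ii}{\zeta_j-\bar\zeta_k}\bigl(\ip{u_j,u_k}-\ip{v_j,v_k}\bigr)$$
is positive semidefinite for every finite subfamily. Then there is an analytic matrix function $\Theta$ on the half-plane with $|\Theta|\le1$ and $\Theta(\zeta_j)u_j=v_j$ for all $j$.

When $\dim G=1$ the next lemma is a theorem of Ameur \cite{Am}. Related questions on subspaces of Hilbert couples are studied in \cite{Ja}.

\begin{lemma}\label{lem:couple}
Let $B\in\MM_n(\FF)$ be positive definite, let $G$ be a subspace of $\FF^n$, and let $T:G\to\FF^n$ be a linear map such that
$$\ip{B(B+sI)^{-1}Tx,Tx}\le\ip{B(B+sI)^{-1}x,x}\qquad\text{for all }x\in G,\ s>0\,.$$
Then $T$ has an extension $S\in\MM_n(\FF)$ with $|S|\le1$ and $|B^{1/2}SB^{-1/2}|\le1$.
\end{lemma}
\begin{proof}
We may assume $\FF=\CC$. In the real case we complexify and take the real part of $S$. The map $\zeta=e^{\ii\pi z}$ takes the strip $0<\operatorname{Re}z<1$ onto the upper half-plane, and
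$$\frac{\ii}{\zeta_j-\bar\zeta_k}=\frac{g_j\bar g_k}{2\sin(\pi(z_j+\bar z_k)/2)}\,,\qquad g_j=e^{-\ii\pi z_j/2}\,.$$
For $\xi>0$ and $z$ in the strip we have $\int_0^\infty s^{z-1}\xi(\xi+s)^{-1}ds=\pi\xi^z/\sin\pi z$. Hence, for finitely many points $z_j$ of the strip and vectors $x_j$,
$$\sum_{j,k}\frac{\pi\ip{B^{z_j/2}x_j,B^{z_k/2}x_k}}{\sin(\pi(z_j+\bar z_k)/2)}
=\int_0^\infty\ip{B(B+sI)^{-1}x(s),x(s)}\frac{ds}s\,,\qquad x(s)=\sum_js^{z_j/2}x_j\,.$$
If all $x_j$ lie in $G$, so does $x(s)$, and the integral does not increase when each $x_j$ is replaced by $Tx_j$. Scalar factors can be absorbed into the $x_j$, so this is the Pick condition. We obtain an analytic function $\Theta$ on the strip with $|\Theta|\le1$ and $\Theta(z)B^{z/2}x=B^{z/2}Tx$ for all $x\in G$.

The function $S(z)=B^{-z/2}\Theta(z)B^{z/2}$ is bounded and analytic, and each of its values extends $T$. Moreover $|B^{\sigma/2}S(z)B^{-\sigma/2}|\le1$ when $\operatorname{Re}z=\sigma$. By Cauchy's theorem, the means $\frac1{2h}\int_{-h}^hS(\sigma+\ii\tau)\,d\tau$ for two values of $\sigma$ differ by $O(1/h)$. Along a suitable sequence $h\to\infty$ they therefore converge to a matrix $S$ that does not depend on $\sigma$. This matrix extends $T$, and $|B^{\sigma/2}SB^{-\sigma/2}|\le1$ for $0<\sigma<1$. Let $\sigma$ tend to $0$ and to $1$.
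\end{proof}

\begin{lemma}\label{lem:chain}
Let $E_0\oplus\dots\oplus E_m$ be an orthogonal sum of finite-dimensional Euclidean spaces, and let $0<\beta_l\le1$ for $l=1,\dots,m$. For $\alpha\in\prod_l[\beta_l,1]$ put
$$\|x\|_\alpha^2=\sum_{l=0}^m\alpha_1\cdots\alpha_l\,|x_l|^2\,.$$
Let $T$ be a linear map from a subspace $G$ into this sum, with $\|Tx\|_\alpha\le\|x\|_\alpha$ for all $x\in G$ and all $\alpha$. Then $T$ has an extension $S$ with $\|Sx\|_\alpha\le2\|x\|_\alpha$ for all $x$ and all $\alpha$.
\end{lemma}
\begin{proof}
We use the inner product of $\|\,\|_\beta$. Let $B$ act on $E_l$ as multiplication by $\xi_l=(\beta_1\cdots\beta_l)^{-1}$. The forms $\|x\|_\alpha^2$ are exactly the forms $\sum_lh_l\|x_l\|_\beta^2$ with
\begin{equation}\label{eq:qc}
h_0=1\,,\qquad 1\le h_l/h_{l-1}\le\xi_l/\xi_{l-1}\,.
\end{equation}
The sequence $h_l=(1+s)\xi_l/(\xi_l+s)$ satisfies \eqref{eq:qc}. So Lemma \ref{lem:couple} gives an extension $S$ that increases neither the quadratic form of $I$ nor that of $B$. It does not increase
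$$\ip{sB(B+sI)^{-1}x,x}=\min_{x=y+z}\bigl(\ip{By,y}+s\ip{z,z}\bigr)$$
either. Since $\frac12\min(\xi,s)\le s\xi/(\xi+s)\le\min(\xi,s)$, it increases the form of $\min(B,s)$ by a factor of at most $2$.

Now let $h$ satisfy \eqref{eq:qc} and put $g(\xi)=\min_lh_l(1+\xi/\xi_l)$. As $h_k\le h_l\max(1,\xi_k/\xi_l)$, we have $h_k\le g(\xi_k)\le2h_k$. The function $g$ is positive, increasing, concave and piecewise linear on $[0,\infty)$. It is therefore a nonnegative combination of $1$, $\xi$ and functions $\min(\xi,s)$. If $\alpha$ corresponds to $h$, it follows that
\begin{equation*}
\|Sx\|_\alpha^2\le\ip{g(B)Sx,Sx}\le2\ip{g(B)x,x}\le4\|x\|_\alpha^2\,.\qedhere
\end{equation*}
\end{proof}

\section{Norms defined by a tree}\label{sec:tree}
Fix $0<\theta<1$ and an integer $m\ge1$. Consider a finite ordered rooted tree whose leaves all have depth $m$, and number the leaves $1,\dots,N$ from left to right. Each inner node $v$, the root included, has $L_v>1/\theta$ children. Define $q_v>1$ and $p_v>2$ by
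$$L_v\theta^{q_v}=1\,,\qquad \frac2{p_v}+\frac1{q_v}=1\,.$$
For $y\in\FF^N$ put $[y]_j=|y_j|$ at a leaf $j$, and
$$[y]_v=\Bigl(\sum_{c\text{ child of }v}[y]_c^{\,p_v}\Bigr)^{1/p_v}$$
at an inner node. Let $Y$ be $\FF^N$ with the absolute norm $\|y\|_Y=[y]_{\rm root}$.

\begin{definition}
A \emph{weight} is a function $a$ from the nodes other than the root to $[\theta,1]$. Its \emph{cost} at an inner node $v$ is $\sum_ca(c)^{q_v}$, where $c$ runs over the children of $v$. For a node $u$, let $D_{a,u}$ be the following diagonal matrix. If the leaf $j$ is in the subtree of $u$, the $j$-th entry is the product of the values of $a$ on the path from $u$ to $j$, with $u$ excluded. The other entries are zero. We write $D_a=D_{a,\rm root}$.
\end{definition}
The cost of $a\vee b$ is at most the sum of the costs of $a$ and $b$.

\begin{proposition}\label{prop:weights}
Let $y\in\FF^N$.
\begin{enumerate}
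\item Let $\lambda\ge1$. If $a$ has cost at most $\lambda^{q_v}$ at each inner node $v$ of the subtree of $u$, then $\ip{D_{a,u}y,y}\le\lambda^m[y]_u^2$.
\item There is a weight $a_y$, with all costs at most $2$, such that $\ip{D_{a_y,u}y,y}\ge[y]_u^2$ for every node $u$.
\item $\theta^m|y|^2\le\|y\|_Y^2\le|y|^2$, and $d(Y,\ell_2^N)=\theta^{-m/2}$.
\end{enumerate}
\end{proposition}
\begin{proof}
The first point is H\"older's inequality, applied at each node. For the second, put $a_y(c)=\theta\vee([y]_c/[y]_v)^{p_v-2}$, where $v$ is the parent of $c$ and $0/0=0$. The costs are at most $2$ because $(p_v-2)q_v=p_v$. Also $\sum_ca_y(c)[y]_c^2\ge[y]_v^2$, and the claim follows by induction from the leaves.

The constant weight $\theta$ has cost $1$, and $p_v>2$. This gives the two inequalities in the third point, and so $d(Y,\ell_2^N)\le\theta^{-m/2}$. Now let $y_j^2$ be the product of the numbers $1/L_v$ over the proper ancestors $v$ of $j$. Then $|y|=1$ and, by induction, $\|y\|_Y^2=\theta^m$. In a space at distance $d$ from a Euclidean one, the parallelogram law gives $\sum\|x_j\|^2\le d^2\max_\pm\|\sum\pm x_j\|^2$. Taking $x_j=y_je_j$ we get $1\le d^2\theta^m$.
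\end{proof}

\subsubsection*{The choice of the tree}
Fix a finite-dimensional normed space $Z$, identified with some $\FF^{\dim Z}$, and a number $0<\eta<1/3$. Let $R=\lceil1/\eta\rceil$.

For a node $v$, let $\nu(v)$ be the number of leaves to the left of its subtree. For $0\le j\le N$, let $\UU_j$ be the set of roots of the maximal subtrees whose leaves are all greater than $j$. Thus $\UU_0$ consists of the root. For $j\ge1$, the set $\UU_j$ consists of the right siblings of the nodes on the path to $j$. Put
$$d_j=(\dim Z+1)\prod_{i=0}^j(\#\,\UU_i+6)^R\,,\qquad \eta_j=\frac{\eta^2}{4^{R(j+1)}d_j}\,,\qquad K_j=2R(j+1)+2(m+1)^m+2\,.$$
We require that every inner node satisfies
\begin{equation}\label{eq:growth}
q_v\ge1/\eta\qquad\text{and}\qquad K_{\nu(v)}^{\,m/q_v}\le1+\eta_{\nu(v)}\,.
\end{equation}
Such a tree exists. Build it in depth-first order. When $v$ is reached, the number $\nu(v)$ and the sets $\UU_0,\dots,\UU_{\nu(v)}$ have already been determined, so \eqref{eq:growth} holds if $L_v$ is large enough. The process ends because the depth and all the $L_v$ are finite.

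The sequence $\eta_j$ decreases. Hence, if $a$ has cost at most $K_{\nu(v)}$ at every inner node $v$, Proposition \ref{prop:weights} gives
\begin{equation}\label{eq:budget}
\ip{D_{a,u}y,y}\le(1+\eta_j)[y]_u^2\qquad\text{whenever }\nu(u)\ge j\,.
\end{equation}

Our aim is to bound $e_\infty(Z\oplus_2Y)$. For the rest of this section we fix a finite-dimensional Euclidean space $H$, a subspace $G$ of
$$E=Z\oplus_2Y\oplus_2H\,,$$
and a linear map $T:G\to E$ with $\|T\|\le1$. \emph{The constants in $O(\cdot)$, and the meaning of ``$\eta$ small'', depend only on $Z$, $m$ and $\theta$.} They do not depend on the tree, or on $H$, $G$ and $T$. All norms used below are equivalent to $|\,\cdot\,|$ with such constants. Let $P$ be the orthogonal projection onto $G$ and let $\hat T=TP$, so that $|\hat T|=O(1)$.

We regard $D_{a,u}$ as an operator on $E$ that vanishes on $Z\oplus H$. The symbol $D_a$ now denotes $D_{a,\rm root}$ plus the orthogonal projection onto $Z\oplus H$. For $x=(x_Z,x_Y,x_H)$ we put $a_x=a_{x_Y}$ and
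$$\|x\|_a^2=\|x_Z\|_Z^2+\ip{D_ax_Y,x_Y}+|x_H|^2\,.$$

\subsection{A block tridiagonal form}
We define subspaces $Z=F_0\subseteq F_1\subseteq\dots\subseteq F_{NR}\subseteq F_{NR+1}=E$, with orthogonal projections $\Pi_k$. Suppose that $F_k$ is defined, where $k<NR$, and let $j=\lfloor k/R\rfloor$. Let $y_k\in Y$ have entries $|\Pi_ke_1|,\dots,|\Pi_ke_N|$, where the $e_i$ are the canonical vectors of $Y$. Let $a_k=a_{y_k}$, let $P_H$ be the orthogonal projection onto $H$, and put
\begin{equation}\label{eq:F}
F_{k+1}=F_k+PF_k+\hat TF_k+\hat T^*F_k+P_HF_k+\sum_{u\in\UU_j}D_{a_k,u}F_k+\FF e_{j+1}\,.
\end{equation}
Then $e_1,\dots,e_j\in F_{jR}$ for every $j\le N$. Moreover $|y_k|^2\le\dim F_k\le d_{\lfloor k/R\rfloor}$ for $k<NR$.

The projections $J_0=\Pi_0$ and $J_k=\Pi_k-\Pi_{k-1}$ split $E$ into orthogonal \emph{blocks}. By \eqref{eq:F}, both $P$ and $\hat T$ are block tridiagonal. For $0\le j\le N$ let
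$$\HH_j=\bigoplus_{|k-jR|<R}J_kE\,,\qquad G_j=\{x\in G\cap\HH_j:\ Tx\in\HH_j\}\,.$$
If $j\ge1$, the vectors of $\HH_j$ vanish on $Z$ and at the leaves $1,\dots,j-1$.

Define a weight $w$ on the children $c$ of each inner node $v$ by
$$w(c)=\max\{a_k(c):\ 0\le k<R(\nu(v)+1)\}\,.$$
Its cost at $v$ is at most $2R(\nu(v)+1)$. Call a weight $a$ \emph{admissible} if $a\ge w$ and its cost at every $v$ is at most $K_{\nu(v)}$. By \eqref{eq:budget} and Proposition \ref{prop:weights},
\begin{equation}\label{eq:adm}
\|x\|_a^2\le(1+\eta)\|x\|^2\ \text{ if $a$ is admissible}\,,\qquad \|x\|\le\|x\|_a\ \text{ if }a\ge a_x\,.
\end{equation}

For a leaf $j$ and $\alpha\in[\theta,1]^m$, consider the weight that takes the values $\alpha_1,\dots,\alpha_m$ along the path to $j$ and agrees with $w$ elsewhere. Let $\|\,\|_{j,\alpha}$ be the corresponding norm on $Y\oplus H$. Then
\begin{equation}\label{eq:chain}
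\|x\|_{j,\alpha}^2=\sum_{l=0}^m\alpha_1\cdots\alpha_l\,Q_{j,l}(x)\,.
\end{equation}
Here $Q_{j,l}$ is a positive diagonal form, independent of $\alpha$, in the entries at those leaves whose last common ancestor with $j$ has depth $l$. The form $Q_{j,0}$ also includes $|x_H|^2$. So, for fixed $j$, these norms form a family as in Lemma \ref{lem:chain}.

The next lemma says that on $\HH_j$ an admissible weight matters only through its values on the path to $j$, up to a single factor $\theta^{-1}$. It is essential that this factor occurs once, and not once for each level.

\begin{lemma}\label{lem:local}
Let $a$ be admissible.
\begin{enumerate}
\item $D_a$ differs from its block tridiagonal part by at most $4\eta$ in the spectral norm.
\item If $x\in\HH_0$, then $\|x\|_w=(1+O(\eta))\|x\|_a$ and $\|x\|_w^*=(1+O(\eta))\|x\|_a^*$.
\item If $j\ge1$, $x\in\HH_j$, and $\alpha$ lists the values of $a$ on the path to $j$, then
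$$\|x\|_{j,\alpha}\le\|x\|_a\le(\theta^{-1/2}+O(\eta))\|x\|_{j,\alpha}\,,\qquad \|x\|_{j,\alpha}^*\le(\theta^{-1/2}+O(\eta))\|x\|_a^*\,.$$
\end{enumerate}
\end{lemma}
\begin{proof}
Let $k<NR$ and $j=\lfloor k/R\rfloor$. On the proper descendants of any $u\in\UU_j$ we have $a\ge w\ge a_k$. So the diagonal matrix
$$\Delta_k=\sum_{u\in\UU_j}(D_{a,u}-D_{a_k,u})$$
has entries in $[0,1]$. By \eqref{eq:budget} and the choice of $a_k$,
\begin{equation}\label{eq:sat}
|\Delta_k\Pi_k|^2\le\tr(\Pi_k\Delta_k)=\ip{\Delta_ky_k,y_k}\le\eta_j\sum_{u\in\UU_j}[y_k]_u^2\le\eta_jd_j\le\eta^24^{-k}\,.
\end{equation}

(1) The matrix $D_a$ is the sum of the projection onto $Z\oplus H$, a diagonal matrix supported on the leaves $1,\dots,j$, and $\sum_{u\in\UU_j}c_uD_{a,u}$ with scalars $0<c_u\le1$. Replace each $D_{a,u}$ here by $D_{a_k,u}$. By \eqref{eq:F}, the resulting matrix maps $F_k$ into $F_{k+1}$. So \eqref{eq:sat} gives $|(I-\Pi_{k+1})D_aJ_k|\le\eta2^{-k}$. For $k\ge NR$ there are no blocks below the subdiagonal. Sum over $k$, and use that $D_a$ is Hermitian.

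(2) We have $\HH_0=F_{R-1}$ and $0\le D_a-D_w\le\Delta_{R-1}$, so $|(D_a-D_w)x|\le\eta|x|$. The matrices are diagonal with entries in $[\theta^m,1]$, hence also $|(D_a^{-1}-D_w^{-1})x|=O(\eta)|x|$.

(3) The first inequality holds because $a\ge w$. Let $a'$ agree with $w$ on the proper descendants of the nodes of $\UU_j$, and with $a$ elsewhere. As in (2), inequality \eqref{eq:sat} with $k=(j+1)R-1$ gives
$$|(D_a^{\pm1}-D_{a'}^{\pm1})x|=O(\eta)|x|\,.$$
For $j=N$ this is trivial, since $a'=a$. Now compare $a'$ with the weight that defines $\|\,\|_{j,\alpha}$. They agree on the path to $j$. On the path to a leaf $i>j$ they differ at most at one node, the one in $\UU_j$, and there their ratio lies in $[1,\theta^{-1}]$. Since $x$ vanishes at the leaves $i<j$, the other two inequalities follow.
\end{proof}

\subsection{The behaviour of $T$ along a path}
To apply Lemma \ref{lem:chain} we need $T$ to be bounded on $G_j$ for a whole box of values of $\alpha$. The lower corners of these boxes must come from a single weight of small cost.

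\begin{lemma}\label{lem:base}
If $\eta$ is small, there is a weight $b\ge w$, of cost at most $K_{\nu(v)}-2$ at every inner node $v$, with the following property. Let $j$ be a leaf and let $\beta_1,\dots,\beta_m$ be the values of $b$ on the path to $j$. Then
$$\|Tx\|_{j,\alpha}\le\theta^{-2}\|x\|_{j,\alpha}\qquad\text{for all }x\in G_j,\ \alpha\in\textstyle\prod_l[\beta_l,1]\,.$$
\end{lemma}
\begin{proof}
Let $r=\theta^{-1/m}$ and $\Gamma=\{1,r^{-1},\dots,r^{-m}\}$. Fix a parity, even or odd. We consider pairs $(v,\alpha)$, where $v$ is a node of depth $l$ and $\alpha\in\Gamma^l$, and we define which of them are \emph{bad}, starting from the leaves. The other pairs are \emph{good}.

For a leaf $j$, the pair $(j,\alpha)$ is bad if $j$ has the fixed parity and $\|Tx\|^2_{j,\alpha}>\theta^{-3}\|x\|^2_{j,\alpha}$ for some $x\in G_j$. For an inner node $v$ and $g\in\Gamma$, let $\mathcal B(v,\alpha,g)$ be the set of children $c$ such that $(c,(\alpha,g))$ is bad. The pair $(v,\alpha)$ is bad if
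\begin{equation}\label{eq:bad}
\#\mathcal B(v,\alpha,g)\cdot(rg)^{q_v}>1\qquad\text{for some }g\in\Gamma\,.
\end{equation}

\emph{Step 1: the root, with the empty sequence, is good.} Suppose it is bad. We select a subtree, each node of which carries a sequence that makes it a bad pair. Start with the root. Given a selected inner node $v$ with sequence $\alpha$, take $g$ as in \eqref{eq:bad}. Select $s_v=\lceil(rg)^{-q_v}\rceil$ children from $\mathcal B(v,\alpha,g)$, each with the sequence $(\alpha,g)$. Put $\gamma_v=s_v^{-1/q_v}\le1$. For small $\eta$ we have $r^{q_v}\ge2$, hence $s_v\le g^{-q_v}$, and so
$$g\le\gamma_v\le rg\,.$$

Let $j$ be a selected leaf, with sequence $\alpha$. Let $\gamma^j=(\gamma^j_1,\dots,\gamma^j_m)$ list the numbers $\gamma_v$ of its proper ancestors, starting from the root. Then $\alpha\le\gamma^j\le r\alpha$. Since $r^m=\theta^{-1}$, there is $x_j\in G_j$ with $\|Tx_j\|^2_{j,\gamma^j}>\theta^{-2}\|x_j\|^2_{j,\gamma^j}$. By \eqref{eq:chain} we can choose numbers $\mu_{j,l}>Q_{j,l}(x_j)$ such that
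\begin{equation}\label{eq:viol}
\|Tx_j\|^2_{j,\gamma^j}>\theta^{-2}\sum_{l=0}^m\gamma^j_1\cdots\gamma^j_l\,\mu_{j,l}\,.
\end{equation}

In the rest of this step, sums run over selected nodes only. For a node $v$ of depth $l$ let
$$\mu_v=\sum_{j\text{ leaf of the subtree of }v}\mu_{j,l}\,,\qquad M_v=\mu_v+\gamma_v\sum_{c\text{ child of }v}M_c\,,$$
with $M_v=\mu_v$ at a leaf. These numbers are positive. We may multiply all the $x_j$ in the subtree of a node $c$ by a common positive factor, and the corresponding $\mu_{j,l}$ by its square. This keeps \eqref{eq:viol}, and multiplies all the $M_u$ of that subtree by the same number. Working from the leaves to the root, we can thus arrange that \emph{$M_c$ takes the same value on the selected children of each node}. Write $M=M_{\rm root}$. Summing \eqref{eq:viol} gives
\begin{equation}\label{eq:lower}
\sum_j\|Tx_j\|^2_{j,\gamma^j}>\theta^{-2}M\,.
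\end{equation}

Let $a$ be admissible, with values $a^j$ on the path to $j$. Define $M_v^a=\mu_v+\sum_ca(c)M_c^a$. By H\"older's inequality and \eqref{eq:growth},
$$\sum_{c\text{ child of }v}a(c)\le K_{\nu(v)}^{1/q_v}s_v^{1-1/q_v}\le(1+\eta)^{1/m}\gamma_vs_v\,.$$
Since the $M_c$ are equal, induction gives $M^a_v\le(1+\eta)^{(m-l)/m}M_v$ at depth $l$. Therefore
\begin{equation}\label{eq:upper}
\sum_j\|x_j\|^2_{j,a^j}\le M^a_{\rm root}\le(1+\eta)M\,.
\end{equation}

The selected leaves have the same parity. So two blocks that belong to different selected spaces $\HH_j$ are neither equal nor adjacent. By Lemma \ref{lem:local}(1),
\begin{equation}\label{eq:orth}
\Bigl\|\sum_jz_j\Bigr\|_a^2=(1+O(\eta))\sum_j\|z_j\|_a^2\qquad\text{for all }z_j\in\HH_j\,.
\end{equation}
Put $x=\sum_jx_j\in G$. With $a=w\vee a_x$, formulas \eqref{eq:adm}, \eqref{eq:orth}, \eqref{eq:upper} and Lemma \ref{lem:local}(3) give
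$$\|x\|^2\le(\theta^{-1}+O(\eta))M\,.$$
Next let $a(c)=w(c)\vee\gamma_v$ if $c$ is a selected child of $v$, and $a(c)=w(c)$ otherwise. This weight is admissible, since $s_v\gamma_v^{q_v}=1$. It dominates the weights that define the norms $\|\,\|_{j,\gamma^j}$. So \eqref{eq:adm}, \eqref{eq:orth} and \eqref{eq:lower} give
$$\|Tx\|^2\ge(\theta^{-2}-O(\eta))M\,.$$
For small $\eta$ this contradicts $\|T\|\le1$.

\emph{Step 2: the weight $b$.} Start from $w$. For both parities, each good pair $(v,\alpha)$ with $v$ an inner node, and each $g\in\Gamma$, raise the weight to at least $rg$ on $\mathcal B(v,\alpha,g)$. As \eqref{eq:bad} fails, this adds at most $1$ to the cost at $v$, and $rg\le1$ unless the set is empty. There are at most $2(m+1)^m$ such operations at each node. So the resulting weight $b$ has the stated costs.

Let $u_0,\dots,u_m=j$ be the path from the root to a leaf, and use the parity of $j$. Let $\alpha\in\Gamma^m$ satisfy $\alpha_l\ge b(u_l)$ for all $l$. We claim that every pair $(u_l,(\alpha_1,\dots,\alpha_l))$ is good. For $l=0$ this is Step 1. If the pair of index $l-1$ were good and that of index $l$ bad, we would have $b(u_l)\ge r\alpha_l>\alpha_l$, which is false. Thus $\|Tx\|^2_{j,\alpha}\le\theta^{-3}\|x\|^2_{j,\alpha}$ on $G_j$. For a general $\alpha\ge\beta$, round each entry up to $\Gamma$. This increases the squared norms by a factor of at most $r^m=\theta^{-1}$, and the lemma follows.
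\end{proof}

\subsection{The construction of the deflation}
We glue the local extensions by a slowly varying partition of unity. This device is familiar from the theory of quasicentral approximate units \cite{Ar}.

\begin{theorem}\label{thm:step}
Let $Z$ be a finite-dimensional normed space, $0<\theta<1$ and $m\ge1$. If $\eta$ is small and the tree satisfies \eqref{eq:growth}, then
$$e_\infty(Z\oplus_2Y)\le\max\{e_\infty(Z),\,2\theta^{-5/2}\}+O(\eta)\,.$$
\end{theorem}
\begin{proof}
Let $C$ denote the maximum. We must extend $T$ to $E$ with norm at most $C+O(\eta)$.

Let $j\ge1$. By Lemmas \ref{lem:base} and \ref{lem:chain}, the restriction of $T$ to $G_j$ extends to an operator $S_j$ on $Y\oplus H$ such that
\begin{equation}\label{eq:Sj}
\|S_jx\|_{j,\alpha}\le2\theta^{-2}\|x\|_{j,\alpha}
\end{equation}
whenever $\alpha$ dominates the values of $b$ on the path to $j$. We let $S_j$ vanish on $Z$. For $j=0$, Lemma \ref{lem:local}(2) and \eqref{eq:adm}, with $a=w\vee a_x$, show that $\|x\|=(1+O(\eta))\|x\|_w$ on $\HH_0$. The space $(E,\|\,\|_w)$ is the $\ell_2$-sum of $Z$ and a Euclidean space. So the restriction of $T$ to $G_0$ extends to an operator $S_0$ on $E$ with
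\begin{equation}\label{eq:S0}
\|S_0x\|_w\le(e_\infty(Z)+O(\eta))\|x\|_w\,.
\end{equation}
In particular $|S_j|=O(1)$ for all $j$.

For each block index $k$ we define a unit vector $\psi(k)=(\psi_0(k),\dots,\psi_N(k))\in\RR^{N+1}$. If $|k-jR|\le1$, it is the $j$-th canonical vector. As $k$ goes from $jR+1$ to $(j+1)R-1$, it rotates at constant speed through a right angle to the next canonical vector. Then $|\psi(k+1)-\psi(k)|=O(\eta)$, and $\psi_j(k)=0$ unless $|k-jR|\le R-2$. Put
$$\Psi_j=\sum_k\psi_j(k)J_k\,,\qquad Vx=(\Psi_0x,\dots,\Psi_Nx)\,,\qquad S=\sum_{j=0}^N\Psi_jS_j\Psi_j=V^*\Bigl(\bigoplus_jS_j\Bigr)V\,.$$
The map $V=\sum_k\psi(k)\otimes J_k$ is a Euclidean isometry. If $B$ is block tridiagonal, then
$$VB-(I\otimes B)V=\sum_{|k-k'|=1}(\psi(k)-\psi(k'))\otimes J_kBJ_{k'}\,.$$
On each of the two diagonals, the terms have orthogonal domains and orthogonal ranges. So this operator has norm $O(\eta)|B|$. Using Lemma \ref{lem:local}(1), for every admissible $a$ we obtain
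\begin{equation}\label{eq:comm}
|VB-(I\otimes B)V|=O(\eta)\qquad\text{for }B=P,\ \hat T,\ D_a,\ D_a^{-1}\,.
\end{equation}
The last case follows from the previous one on multiplying by $I\otimes D_a^{-1}$ on the left and by $D_a^{-1}$ on the right. The $Z$-component of $\Psi_jx$ is $x_Z$ for $j=0$, and zero otherwise. So \eqref{eq:comm} gives
\begin{equation}\label{eq:split}
\sum_j\|\Psi_jx\|_a^2=(1+O(\eta))\|x\|_a^2\,,\qquad\sum_j(\|\Psi_jf\|_a^*)^2=(1+O(\eta))(\|f\|_a^*)^2
\end{equation}
for all $x,f\in E$.

We now bound $S$. Let $a\ge b$ be admissible. The vectors $\Psi_jx$ and $\Psi_jf$ lie in $\HH_j$. By \eqref{eq:Sj}, \eqref{eq:S0} and Lemma \ref{lem:local}, and then by the Cauchy--Schwarz inequality and \eqref{eq:split},
$$|\ip{Sx,f}|\le\sum_j|\ip{S_j\Psi_jx,\Psi_jf}|\le(C+O(\eta))\sum_j\|\Psi_jx\|_a\|\Psi_jf\|_a^*\le(C+O(\eta))\|x\|_a\|f\|_a^*\,.$$
Given $x$, the weight $a=b\vee a_{Sx}$ is admissible. So \eqref{eq:adm} yields
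$$\|Sx\|\le\|Sx\|_a\le(C+O(\eta))\|x\|_a\le(C+O(\eta))\|x\|\,.$$

It remains to correct $S$ on $G$. Since $P$ and $\hat T$ are block tridiagonal, both $P\Psi_jx$ and $TP\Psi_jx=\hat T\Psi_jx$ lie in $\HH_j$. Thus $P\Psi_jx\in G_j$, and $S_jP\Psi_j=\hat T\Psi_j$. By \eqref{eq:comm},
$$SP=V^*\Bigl(\bigoplus_jS_j\Bigr)(I\otimes P)V+O(\eta)=V^*(I\otimes\hat T)V+O(\eta)=\hat T+O(\eta)\,.$$
The operator $S+(\hat T-SP)$ agrees with $T$ on $G$, and its norm is at most $C+O(\eta)$.
\end{proof}

\section{Norms for which the two classes are equivalent}\label{sec:main}
We can now prove the results announced in the introduction.

\begin{theorem}\label{thm:main}
For every $\eps>0$ there is an absolute norm $\|\,\|$ on the finitely supported sequences over $\FF$ whose restrictions $X_n$ to the first $n$ coordinates have the following properties.
\begin{enumerate}
\item For all $n$ and $t$, all $A\in\MM_n(\FF)$ and all $W\in\MM_{n,t}(\FF)$,
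$$\phi_{\|\,\|}(W,A)\le\delta_{\|\,\|}(W,A)\le(2+\eps)\,\phi_{\|\,\|}(W,A)\,.$$
\item $d(X_n,\ell_2^n)\to\infty$, and $d(X_n,\ell_\infty^n)\ge n^{1/(2+\eps)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Choose $\theta<1$ with $2\theta^{-5/2}\le2+\eps/2$, and let $Z_0=\{0\}$. Given $Z_{m-1}$, apply Theorem \ref{thm:step} with $Z=Z_{m-1}$ and depth $m$. Call the resulting space $Y_m$, and put $Z_m=Z_{m-1}\oplus_2Y_m$. We take $\eta$ so small that the error term is at most $\eps2^{-m-1}$, that all $p_v\le2+\eps$, and that $\eta^2\le\theta^m$. Then $e_\infty(Z_m)\le2+\eps$ for all $m$.

List the coordinates of $Y_1,Y_2,\dots$ consecutively, and let $\|\,\|$ be the norm of their $\ell_2$-sum. Each $X_n$ is the range of a coordinate projection, of norm one, in some $Z_m$. So the first point follows from Proposition \ref{prop:basic}.

As soon as $X_n$ contains $Y_m$ we have $d(X_n,\ell_2^n)\ge\theta^{-m/2}$. Let $p=2+\eps$. Our norm is built by iterating H\"older norms with exponents in $[2,p]$. By Minkowski's inequality, on nonnegative vectors the function $y\mapsto\|y^{1/p}\|^p$ is superadditive and $y\mapsto\|y^{1/2}\|^2$ is convex, powers being taken entrywise. Given $x_1,\dots,x_n$, let $u$ and $z$ have entries
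$$u_j=\Bigl(\sum_i|(x_i)_j|^p\Bigr)^{1/p}\le z_j=\Bigl(\sum_i|(x_i)_j|^2\Bigr)^{1/2}.$$
Since $z_j^2$ is the mean of $|\sum_i\pm(x_i)_j|^2$ over all signs,
$$\sum_i\|x_i\|^p\le\|u\|^p\le\|z\|^p\le\max_\pm\Bigl\|\sum_i\pm x_i\Bigr\|^p.$$
If $U:\ell_\infty^n\to X_n$ has $\|U^{-1}\|\le1$, the choice $x_i=Ue_i$ gives $n\le\|U\|^p$.
\end{proof}

\subsubsection*{On the relation with extensible Banach spaces}
Let the spaces $Y_m$ be as in the last proof. For an infinite set $\Lambda$ of positive integers, let $\XX_\Lambda$ be the $\ell_2$-sum of the $Y_m$ with $m\in\Lambda$.

\begin{theorem}\label{thm:banach}
Each $\XX_\Lambda$ is a separable reflexive Banach space with a $1$-unconditional basis, and is not isomorphic to a Hilbert space. Every bounded operator $T$ from a subspace of $\XX_\Lambda$ into $\XX_\Lambda$ has an extension to $\XX_\Lambda$ of norm at most $(2+\eps)\|T\|$. There is a continuum of pairwise non-isomorphic spaces of this form.
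\end{theorem}
\begin{proof}
An $\ell_2$-sum of finite-dimensional spaces is separable and reflexive, the norm is absolute, and the distance $\theta^{-m/2}$ of $Y_m$ from a Euclidean space tends to infinity. This proves the first sentence.

Let $T:G\to\XX_\Lambda$ have norm one. Let $P_n$ be the projection onto the first $n$ coordinates of $\XX_\Lambda$. By Proposition \ref{prop:basic}, $e(P_n\XX_\Lambda)\le2+\eps$. If $F\subseteq G$ is finite-dimensional, then $P_n\to I$ uniformly on the unit ball of $F$. So for large $n$ the map $P_nx\mapsto P_nTx$ is well defined on $P_nF$, with norm at most $1+o(1)$. Extend it to $P_n\XX_\Lambda$ and compose with $P_n$. This gives operators of norm at most $2+\eps+o(1)$ that converge to $T$ on $F$. By reflexivity, closed balls of operators are compact in the weak operator topology. Hence the operators of norm at most $2+\eps$ that agree with $T$ on $F$ form a nonempty compact set. As $F$ varies these sets have the finite intersection property, and any operator in their intersection extends $T$.

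For the last sentence, we first show that every subspace $F\subseteq Y_m$ with $\dim F\le\dim Z_{m-1}$ is within distance $2$ of a Euclidean space. Let $\Pi$ be the orthogonal projection onto $F$, and let $y$ have entries $|\Pi e_j|$. For $x\in F$, the weight $a=a_y\vee a_x$ has costs at most $4$. As in \eqref{eq:sat}, we get $\tr(\Pi(D_a-D_{a_y}))\le\eta^2\le\theta^m$. Hence
$$\|x\|^2\le\ip{D_ax,x}\le\ip{D_{a_y}x,x}+\theta^m|x|^2\le2\ip{D_{a_y}x,x}\le4\|x\|^2,$$
as claimed.

Now let $\Lambda$ and $\Lambda'$ be infinite sets of powers of $2$ with finite intersection, and let $m\in\Lambda\setminus\Lambda'$. Each summand of $\XX_{\Lambda'}$ has index at most $m/2$ or greater than $m$. A subspace of $\XX_{\Lambda'}$ of dimension $\dim Y_m$ lies in the $\ell_2$-sum of its projections to the summands. It is therefore within distance $\max\{2,\theta^{-m/4}\}$ of a Euclidean space, whereas $Y_m$ is at distance $\theta^{-m/2}$. Since $m$ can be arbitrarily large, $\XX_\Lambda$ does not embed in $\XX_{\Lambda'}$. Finally, a countably infinite set has a continuum of infinite subsets with pairwise finite intersections.
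\end{proof}

An infinite-dimensional $\mathcal L_\infty$-space is never reflexive. So the near-Hilbert alternative in the dichotomy of \cite{CP} cannot be reduced to Hilbert spaces.

\begin{corollary}
There is a uniformly finitely extensible Banach space that is neither an $\mathcal L_\infty$-space nor isomorphic to a Hilbert space.
\end{corollary}

\begin{remark}
The dimensions forced by \eqref{eq:growth} are enormous, and these norms are not meant for computation. The factor $2$ comes from Lemma \ref{lem:chain} alone, since all other losses tend to $1$ as $\theta\to1$ and $\eta\to0$. We do not know whether Theorem \ref{thm:main} holds with $1+\eps$ in place of $2+\eps$ in its first point. We also make no claim about the problem of Lindenstrauss and Rosenthal \cite{LR}, which concerns the stronger property that isomorphisms between subspaces of infinite codimension extend to automorphisms.
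\end{remark}

\begin{thebibliography}{99}
\bibitem{AM} J.~Agler and J.~E.~McCarthy. \emph{Pick Interpolation and Hilbert Function Spaces}. Amer. Math. Soc., 2002.
\bibitem{Am} Y.~Ameur. The Calder\'on problem for Hilbert couples. \emph{Ark. Mat.}, 41:203--231, 2003.
\bibitem{Ar} W.~Arveson. Notes on extensions of $C^*$-algebras. \emph{Duke Math. J.}, 44:329--355, 1977.
\bibitem{CFM} J.~M.~F.~Castillo, V.~Ferenczi and Y.~Moreno. On uniformly finitely extensible Banach spaces. \emph{J. Math. Anal. Appl.}, 410:670--686, 2014.
\bibitem{CP} J.~M.~F.~Castillo and A.~Plichko. Banach spaces in various positions. \emph{J. Funct. Anal.}, 259:2098--2138, 2010.
\bibitem{DSBV} G.~De Pasquale, K.~D.~Smith, F.~Bullo and M.~E.~Valcher. Dual seminorms, ergodic coefficients and semicontraction theory. arXiv:2201.03103.
\bibitem{IS} I.~C.~F.~Ipsen and T.~M.~Selee. Ergodicity coefficients defined by vector norms. \emph{SIAM J. Matrix Anal. Appl.}, 32:153--200, 2011.
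\bibitem{Ja} S.~Janson. Interpolation of subcouples and quotient couples. \emph{Ark. Mat.}, 31:307--338, 1993.
\bibitem{J} W.~B.~Johnson. Banach spaces all of whose subspaces have the approximation property. In \emph{Special Topics of Applied Mathematics}, pages 15--26. North-Holland, 1980.
\bibitem{JS} W.~B.~Johnson and A.~Szankowski. Hereditary approximation property. \emph{Ann. of Math.}, 176:1987--2001, 2012.
\bibitem{L} R.~B.~Leech. Factorization of analytic functions and operator inequalities. \emph{Integral Equations Operator Theory}, 78:71--73, 2014.
\bibitem{LR} J.~Lindenstrauss and H.~P.~Rosenthal. Automorphisms in $c_0$, $l_1$ and $m$. \emph{Israel J. Math.}, 7:227--239, 1969.
\bibitem{LT} J.~Lindenstrauss and L.~Tzafriri. On the complemented subspaces problem. \emph{Israel J. Math.}, 9:263--269, 1971.
\bibitem{Ma} B.~Maurey. Un th\'eor\`eme de prolongement. \emph{C. R. Acad. Sci. Paris S\'er. A}, 279:329--332, 1974.
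\bibitem{MP} Y.~Moreno and A.~Plichko. On automorphic Banach spaces. \emph{Israel J. Math.}, 169:29--45, 2009.
\bibitem{T} F.~Tudisco. A note on certain ergodicity coefficients. arXiv:1307.3723.
\end{thebibliography}
\end{document}
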